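# A Classification of the Exact Questions that Sub-linearly Many Lesion Experiments Can Answer

Claude

*Autonomous unpublished manuscript*

## Abstract

An animal's lifetime usually allows fewer experiments than the animal has neurons. Ramaswamy therefore asked which notions of circuit understanding can be established with a number of experiments that is sub-linear in the number $n$ of neurons. We answer this, in the worst case and unconditionally, for all questions about the behavioral effects of silencing that have one exact answer and do not depend on neuron labels. Consider monotone circuits, in which silencing never restores a behavior, observed through that behavior. Every such question takes at most two experiments, or $\Theta(\log n)$, or more than $n/100$ for infinitely many $n$. The logarithmic questions are exactly the non-trivial ones determined by *self-supporting* sets of neurons of bounded size. Imaging every spike does not enlarge this class, although our lower bound for threshold neurons then weakens to $\sqrt n/100$. When inhibition is unrestricted, a question is answerable in the sub-linear regime, with or without imaging, only if it can be answered by silencing whole cell types.

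---

Causal claims about neural circuits rest on perturbation experiments, and the number of experiments available in one animal is limited. Ramaswamy (1) estimated that, for most organisms of interest, it is smaller than the number of neurons. He showed that six natural questions about sufficient and necessary sets of neurons are computationally hard. He also found a weaker goal, the quasi-minimal degenerate circuit, that binary search reaches in logarithmically many experiments. Later work has extended the lists of hard and easy problems (2, 3).

These results treat one question at a time. The problem posed in (1) is to characterize *all* the questions that are answerable in the sub-linear regime. That paper also notes an analogy with Rice's theorem (4), which settles every question about the behavior of programs at once. Here we prove a theorem of that kind for lesion experiments.

We fix a behavior with a binary readout, and a population of neurons under study, labeled by natural numbers. The circuit may also contain neurons downstream of this population.

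**Definition 1 (Lesion Function).** *The lesion function $f$ has $f(S)=1$ if the behavior is elicited when all neurons of the population outside $S$ are silenced. We regard $f$ as a function of $S\subseteq\mathbb N$ that depends on finitely many neurons. It is monotone if $S\subseteq S'$ implies $f(S)\le f(S')$.*

For monotone $f$, a set $A$ is *sufficient* if $f(A)=1$, and a set $B$ is *vital* if $f(\mathbb N\setminus B)=0$. These are the degenerate circuits and vital sets of (1). Every sufficient set meets every vital set.

**Definition 2 (Question).** *A question $Q$ assigns an answer $Q(f)$ to each lesion function in the class under study. We require that $Q(f)=Q(f')$ imply $Q(\pi f)=Q(\pi f')$ for every relabeling $\pi$ of the neurons.*

An answer may be a bit, a number, a set of neurons or a family of sets. The next definition turns out to decide which questions are feasible.

**Definition 3 (Self-supporting Set; Core).** *A finite set $Y$ of neurons, possibly empty, is self-supporting if for every $u\in Y$ there are a sufficient $A\subseteq Y$ and a vital $B\subseteq Y$ with $A\cap B=\{u\}$. The $k$-core of $f$ lists the sufficient sets and the vital sets that lie inside some self-supporting set of at most $k$ neurons.*

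Let $R(n)$ be the number of experiments that a randomized, adaptive protocol needs to answer $Q$ on all feedforward circuits of at most $n$ excitatory threshold neurons. The protocol knows the connectome, may stimulate or silence any neurons, and observes the behavior. Let $R^{\rm img}(n)$ be the corresponding number when it also observes every spike.

**Theorem 1 (Trichotomy).** *For every question $Q$ about monotone lesion functions, exactly one of the following holds.*

1. *$Q$ is trivial, meaning that it has the same answer on all non-constant lesion functions. Two experiments suffice.*
2. *$Q$ is non-trivial and is determined by the $k$-core for some fixed $k$. Then $R(n)$ and $R^{\rm img}(n)$ are both $\Theta(\log n)$.*
3. *No $k$-core determines $Q$. Then $R(n)>n/100$ for infinitely many $n$, and $R^{\rm img}(n)>\sqrt n/100$ for infinitely many $n$.*

*The upper bounds hold for every circuit with a monotone lesion function, whatever its neurons and architecture. They use only silencing and the behavioral readout.*

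In particular, $R(n)=o(n)$ implies $R(n)=O(\log n)$. One method answers all these questions: repeat the binary search of (1) on a constant number of random orderings, and then test small subsets of the neurons it finds.

The boundary is not easy to guess. It is logarithmic to ask whether there is a command neuron (5), one that is both sufficient and vital. It is also logarithmic to ask whether there are four neurons with $\{a,b\},\{c,d\}$ sufficient and $\{a,c\},\{b,d\}$ vital. Such a behavior can still depend on the whole population in a complicated way, for example when $b$ and $c$ are silenced.

Yet asking whether some *pair* is both sufficient and vital falls in the third class. Take $|W|>k\ge2$, and consider the behavior elicited by $u$ together with any neuron of $W$, or by all of $W$. It has such pairs. Every sufficient or vital set of at most $k$ neurons contains $u$, and $\{u\}$ is not sufficient, so its $k$-core is empty. The behavior that needs all of $W$ also has an empty $k$-core, and it has no such pair.

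Likewise, the behaviors "at least $t$ neurons of $W$ are spared", for $1\le t\le|W|$, all have empty $k$-cores. Each of the six problems in (1) requires telling two of them apart, so each answers a question of the third class.

With unrestricted inhibition, the logarithmic class disappears. To state this generally, divide the labels into $r$ infinite, known cell types. Impose Definition 2 only for relabelings that preserve type.

**Theorem 2 (Inhibition).** *Let $Q$ be a question about all lesion functions, and allow synaptic weights of either sign. Either $Q$ is determined by the $2^r$ experiments that silence unions of whole cell types, or $R^{\rm img}(n)>n/100$ for infinitely many $n$.*

The formal definition of a circuit in (1) imposes no neuron model. If we likewise let the motor neuron compute any monotone function of the population, we obtain bounds at every size.

**Theorem 3 (Fixed size).** *Suppose that $q$ experiments, with or without imaging, answer $Q$ for every monotone readout of a population of $n$ neurons.*

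*(a) $Q$ is determined by the $300q$-core.*

*(b) If $Q$ distinguishes two behaviors whose sufficient and vital sets all have at least $d$ neurons, then $q\ge 2^{d/2}/3$.*

Part (b) is an exponential barrier for every question that tells two widely distributed behaviors apart.

The proofs (Supplementary Text) rest on two facts. First, a neuron that is not the sole common member of a sufficient set and a vital set can be hidden in a crowd of interchangeable neurons. Second, take a smallest configuration in which the outcome of one lesion affects the answer. A protocol must locate most of that configuration, at a cost proportional to its size. Sub-linearity therefore forces the size to be bounded.

These results have limits. They are worst-case, they concern noiseless circuits, and the lower bounds use neurons of large fan-in. They do not cover approximate answers, or questions asked under a further promise about the circuit. A notion with many valid outputs, such as the quasi-minimal circuit, is covered through the exact questions that its output always lets one answer.

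## References

1. V. Ramaswamy, An algorithmic barrier to neural circuit understanding, *bioRxiv* 639724 (2019).
2. F. Adolfi, M. G. Vilas, T. Wareham, *ICLR* (2025); arXiv:2410.08025.
3. I. Hadad, G. Katz, S. Bassan, *ICLR* (2026); arXiv:2602.16823.
4. H. G. Rice, *Transactions of the American Mathematical Society* **74**, 358 (1953).
5. I. Kupfermann, K. R. Weiss, *Behavioral and Brain Sciences* **1**, 3 (1978).

---

# Supplementary Text

## Preface

Section 1 discusses earlier work. Section 2 proves case 3 of Theorem 1, and Theorems 2 and 3. Section 3 gives the algorithm and completes Theorem 1. We write $[\,\cdot\,]$ for the truth value of a statement, and $Y+u$ and $Y-u$ for adding and removing one element.

## 1 Hardness of particular questions versus a classification

The reductions in (1, 2) bound the computation needed for particular problems, and (6) gives undecidability results for a definition of reverse engineering. Here computation is free and only experiments are counted. He *et al.* (7) express the statistical cost of certifying a given claim at a given stochastic mechanism as an information distance. Our subject is instead the worst-case growth of cost with circuit size.

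Monotonicity is used for circuit discovery in (3). The query complexity of finding certificates of monotone functions is studied in (8, 9), and the function $N_e$ below appears in a lower bound in (9).

Deriving query lower bounds from symmetry is an old idea. The closest precedents are Jensen and Korte (10) for matroid oracles, and Turán (11) and Sun (12) for the sensitivity of invariant properties. Lemma 3 and Theorem 3(b) follow the minimal-example method of (11, 12). Riis (13) proved a gap theorem of a similar flavor in proof complexity. Lemma 1 is Nisan's block-sensitivity argument (14). Section 3 uses the random-order argument associated with the Shapley–Shubik index (15) and Bollobás's set-pair inequality (16), and hashing as in (17).

To our knowledge, the gap between $\log n$ and $n$ and the characterization by self-supporting sets are new.

## 2 Definitions, lemmas and proofs

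### 2.1 Circuits and protocols

A *threshold circuit* has a finite population $V$, whose neurons fire in response to the stimulus, and an ordered list of downstream neurons. A downstream neuron fires when a weighted sum of spikes from $V$ and from earlier downstream neurons reaches its threshold. The last one is the motor neuron. Weights are non-negative, except in Section 2.5. The *shape* of the circuit is $V$ together with the number of downstream neurons. Its *size* counts all its neurons.

An *experiment* presents the stimulus once and forces any chosen neurons to fire or to stay silent. It returns the output of the motor neuron or, with imaging, of all neurons. Its *pattern* is the set $S\subseteq V$ that fires, which the experimenter chooses.

A protocol knows the shape and the connectome, and must answer correctly with probability at least $2/3$ on every circuit. $R(n)$ and $R^{\rm img}(n)$ are the least worst-case numbers of experiments that suffice for all shapes of size at most $n$.

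In our constructions, every feedforward connection that is not mentioned receives a positive weight too small to alter any neuron's function. Circuits of the same shape then have the same connectome.

We use two facts about threshold functions.

- If $\varphi$ is a threshold function of inputs outside $A$, then $[A\subseteq S]\wedge\varphi$ and $[A\cap S\neq\emptyset]\vee\varphi$ are threshold functions. It suffices to give $A$ large weights.
- For $e\subseteq W$ with $|e|=t$, the function
$$N_e(S)=\big[\,|S\cap W|>t\ \text{ or }\ S\cap W=e\,\big]$$
is a threshold function. With $\delta=1/(|W|+1)$, use weight $1+\delta$ on $e$, weight $1$ on $W\setminus e$, and threshold $t(1+\delta)$.

**Lemma 1.** *Suppose that two circuits of the same shape have different answers, and that corresponding neurons respond identically whenever the pattern is outside a set $D$. Then a correct protocol, run on the first circuit, uses a pattern in $D$ with probability at least $1/3$. If one circuit has $s$ such rivals, with pairwise disjoint sets $D$, then a protocol with $q$ experiments satisfies $s\le3q$. Both statements hold with imaging.*

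*Proof.* Run the protocol on both circuits with the same coins. The runs agree unless the first uses a pattern in $D$. The probabilities that they output the first circuit's answer differ by at least $1/3$. For the second statement, sum over the rivals. □

We will often use one consequence of Definition 2: if $\pi f=f$ and $Q(f')\ne Q(f)$, then $Q(\pi f')\ne Q(f)$.

Throughout Sections 2.2–2.5 we assume that, for some $n_0$,
$$R^{\rm img}(N)\le N/100\quad\text{for all }N\ge n_0.\tag{H}$$
Since $R^{\rm img}\le R$, this holds if either bound in case 3 of Theorem 1 fails.

### 2.2 Tables

A *table* on a finite set $Z$ is a pair $p=(\mathcal A,\mathcal B)$ of upward-closed families of subsets of $Z$, such that every member of $\mathcal A$ meets every member of $\mathcal B$. We use the following terms.

- The *entries* of $p$ are the members of the two families, each tagged with its family. The minimal entries of each family are the *generators*.
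- For a generator $G$, the table $p-G$ is obtained by deleting that single entry.
- For $Y\subseteq Z$, the table $p|Y$ on $Y$ consists of the entries contained in $Y$. Similarly, $f|Z$ is the table of sufficient and vital sets of $f$ contained in $Z$.
- A neuron $u$ is *pivotal* in $p$ if $A\cap B=\{u\}$ for some $A\in\mathcal A$ and $B\in\mathcal B$. These may be taken to be generators, since shrinking them cannot make them disjoint.

For non-empty $W$ disjoint from $Z$, define the monotone function
$$F_{p,W}(S)=[S\cap Z\in\mathcal A]\ \vee\ [\,W\subseteq S\text{ and }Z\setminus S\notin\mathcal B\,].$$
Then $F_{p,W}|Z=p$. If $f$ depends only on $Z$, then $F_{f|Z,W}=f$.

Suppose $p$ has $g$ generators. Its *standard circuit* has the following downstream neurons:

- a neuron $[A\subseteq S]$ for each generator $A\in\mathcal A$;
- a neuron $[B\cap S\ne\emptyset]$ for each generator $B\in\mathcal B$;
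- a gate neuron, which fires when all of $W$ and all the $B$-neurons fire;
- a motor neuron, which fires when the gate or any $A$-neuron fires.

This circuit computes $F_{p,W}$ and has size $|W|+M$, where $M=|Z|+g+2$.

Generators can be deleted without changing the shape. To delete $A$, replace its neuron by $[A\subsetneq S\cap Z]$. This changes it only when $S\cap Z=A$. To delete $B$, replace its neuron by $[B\cap S\ne\emptyset\text{ or }Z\setminus B\subseteq S]$. This changes it only when $S\cap Z=Z\setminus B$. We say that these patterns *test* the generator. No pattern tests two generators, because $A=Z\setminus B$ is impossible.

**Lemma 2.** *The answer $Q(F_{p,W})$ is the same for all $W$ with $|W|\ge\max(M,n_0)$. We denote it by $\hat Q(p)$. The same bound on $|W|$ works for any table obtained by deleting some of the generators of $p$.*

*Proof.* Let $m=|W|\ge\max(M,n_0)$. The circuit above has size at most $2m$, so $q\le m/50$ experiments suffice. Suppose $Q(F_{p,W-w})\ne Q(F_{p,W})$ for some $w\in W$. By symmetry this holds for every $w\in W$. Dropping $w$ from the gate changes the gate only when $S\cap W=W-w$. Lemma 1 gives $m\le3q$, a contradiction.

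So removing one neuron from such a $W$ preserves the answer. Any two admissible sets $W$ can now be compared through their union. After deletions, use the modified circuit, which has the same size. □

### 2.3 Hiding a neuron in a crowd

**Lemma 3.** *Let $m=|W|$ be large enough in terms of $|Z|$ and $n_0$. Let $f,f'$ be monotone functions on $Z\cup W$ that are symmetric in $W$. Suppose they agree whenever $S\cap W\in\{\emptyset,W\}$, that is, $f|Z=f'|Z$. Then $Q(f)=Q(f')$.*

*Proof.* Comparing both functions with their maximum, we may assume $f\le f'$. Group the patterns into classes according to $y=S\cap Z$ and $t=|S\cap W|$. Raise $f$ to $f'$ one class at a time, in decreasing order of $|y|+t$. Every step preserves monotonicity. So we may assume that $f$ and $f'$ differ on a single class $(y,t)$, with $0<t<m$.

For a family $E$ of $t$-subsets of $W$, let $f_E$ be $f$ with its value flipped at $y\cup e$ for each $e\in E$. Suppose $Q(f')\ne Q(f)$, and take an inclusion-minimal $E$ with $Q(f_E)\ne Q(f)$.

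We build a circuit for $f_E$. For each $y'\subseteq Z$, use a neuron $[y'\subseteq S]\wedge[|S\cap W|\ge t(y')]$. Here $t(y')$ is the least count at which $f$ equals $1$ given $y'$, or $m+1$ if there is none. The disjunction of these neurons is $f$. Add a neuron $[y\subseteq S]\wedge N_e$ for each $e\in E$, and let the motor neuron take the disjunction of all of them. The result is $f_E$, because $f=1$ on every pattern that strictly contains a member of the class.

Replacing $N_e$ by $[|S\cap W|>t]$ *switches off* $e$. This changes its neuron only when $S\cap W=e$.

The size is at most $3m+|E|$, so $q\le(3m+|E|)/100$ experiments suffice. By minimality, switching off any one $e$ changes the answer. Lemma 1 gives $|E|\le3q$. It follows that $|E|\le m$ and $q\le m/25$.

*Case $t\in\{1,m-1\}$.* Relabelings of $W$ permute the $m$ subsets of size $t$ arbitrarily. Switch off one $e\in E$. By symmetry, reassigning its neuron to any of the $m-|E|+1$ subsets outside $E-e$ changes the answer. So $m-|E|+1\le3q$. Hence $m<6q$, a contradiction.

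*Case $2\le t\le m-2$.* Switch off all of $E$. For every relabeling $\pi$ of $W$ we have $Q(f_{\pi E})\ne Q(f)$. So the protocol uses a pattern with $S\cap W\in\pi E$ with probability at least $1/3$. Averaging over $\pi$ gives $q|E|/\binom mt\ge1/3$. Hence $\binom m2\le9q^2\le9m^2/625$, again a contradiction. □

**Lemma 4.** *If $u\in Z$ is not pivotal in $p$, then $\hat Q(p)=\hat Q(p|(Z-u))$.*

*Proof.* Let $Y=Z-u$, and let $m=|W|$ be large. For a pattern $S$, put $y=S\cap Y$ and $j=|S\cap(W+u)|$. Define
$$h(S)=\begin{cases}[y\in\mathcal A]&j=0,\\ [y+u\in\mathcal A]&0<j<m,\\ [Z\setminus y\notin\mathcal B]&j=m,\\ [Y\setminus y\notin\mathcal B]&j=m+1.\end{cases}$$
Each line is increasing in $y$. By upward closure, the first line is at most the second, and the third is at most the fourth. If the second exceeded the third, then $y+u\in\mathcal A$ and $Z\setminus y\in\mathcal B$ would meet exactly in $u$, which is excluded. So $h$ is monotone. It is also symmetric in $W+u$.

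Now $h$ agrees with $F_{p,W}$ when $W$ is wholly spared or wholly silenced. It agrees with $F_{p|Y,\,W+u}$ when $W+u$ is wholly spared or wholly silenced. Apply Lemma 3 twice. □

### 2.4 Only small self-supporting sets affect the answer

**Lemma 5.** *Suppose that $R(N)\le N/100$ for all $N\ge n_0$, or that $R^{\rm img}(N)\le\sqrt N/100$ for all $N\ge n_0$. Then there is a constant $k$ with the following property. If $G_0$ is a generator of a table $p$ on $Z$ and $\hat Q(p)\ne\hat Q(p-G_0)$, then $G_0$ lies in a set $Y\subseteq Z$ of at most $k$ neurons, all pivotal in $p|Y$.*

*Proof.* Consider tables $p'$, on subsets $Y\subseteq Z$, such that:

- every entry of $p'$ is an entry of $p$;
- $G_0$ is an entry of $p'$, and hence a generator;
- $\hat Q(p')\ne\hat Q(p'-G_0)$.

Choose one that minimizes $|Y|$ plus the number of entries. Let $z=|Y|$, and let $g$ be its number of generators.

*Step 1: every neuron of $Y$ is pivotal in $p'$.* Suppose $u$ is not. Then it is not pivotal in $p'-G_0$ either. By Lemma 4, the restrictions of these two tables to $Y-u$ have different answers. If $u\in G_0$, the restrictions are equal, which is absurd. If $u\notin G_0$, then $p'|(Y-u)$ contradicts minimality.

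For each $u\in Y$, fix generators $A_u,B_u$ of $p'$ with $A_u\cap B_u=\{u\}$. In particular, $z\le g^2$. It remains to bound $z$ by a constant. Put $M=z+g+2$. We may assume $M\ge\max(n_0,25)$.

*Step 2: the protocol must test every generator.* Take $|W|=M$. Let $C$ be the standard circuit of $p'$, and let $C_0$ be $C$ with $G_0$ deleted. Both have size $2M$. By Lemma 2, $\hat Q$ gives their answers, and also their answers after deletion of any further generator of $p'$. Let the protocol for this shape use $q$ experiments.

For a generator $G\ne G_0$ of $p'$, minimality gives
$$\hat Q(p'-G)=\hat Q(p'-G-G_0).$$
Since $C$ and $C_0$ have different answers, deleting $G$ changes the answer of at least one of them. By Lemma 1, the protocol tests $G$ with probability at least $1/3$ on that circuit. The same holds for $G_0$ on $C$. No pattern tests two generators, so
$$g\le6q.$$

Under the imaging hypothesis, $q\le\sqrt{2M}/100$. Then $M\le2g^2+2\le M/50+2$, which contradicts $M\ge25$. This finishes that case.

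Under the other hypothesis, $q\le M/50$ and each experiment returns one bit. Then $g\le0.12M$, and so $z\ge0.8M$. Therefore
$$q\le z/40,\qquad g\le0.15z.$$

*Step 3: testing the generators reveals too much.* Relabel $Y$ by a permutation $\pi$. Run the protocol four times on the relabeled $C$ and four times on the relabeled $C_0$. Relabeling preserves differences between answers. So the image of each generator is tested with probability at least $1-(2/3)^4>4/5$.

Call $u$ *located* if the images of both $A_u$ and $B_u$ are tested. Each $u$ is located with probability more than $3/5$. Hence, with probability at least $1/5$, at least $z/2$ neurons are located. We can therefore fix the coins so that this happens for at least $z!/5$ permutations.

Each of these permutations is determined by the following data.

- The outcomes, padded to $8q$ bits. These determine all the experiments.
- For each generator, the index of an experiment that tests its image, if there is one. This determines the image. For each located $u$, it therefore determines $\pi(u)$, the only element of $\pi A_u\cap\pi B_u$.
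- The images of the remaining neurons, of which there are at most $z/2$.

Thus
$$z!/5\ \le\ 2^{8q}(8q+1)^g\,z^{z/2}\ \le\ 2^{z/5}z^{0.65z}.$$
Since $z!\ge(z/e)^z$, this bounds $z$ by an absolute constant. □

*Proof of Theorem 1, case 3.* Suppose that one of the two bounds fails. Then Lemma 5 applies. We show that the $k$-core determines $Q$, with $k$ as in that lemma.

Let $f$ depend only on $Z$. Let $c$ be the table on $Z$ obtained by closing the $k$-core of $f$ upward. Pass from $f|Z$ to $c$ by repeatedly deleting a smallest entry $G$ that is not in $c$. Such an entry is a generator of the current table. If its deletion changed $\hat Q$, Lemma 5 would place $G$ inside a self-supporting set of $f$ of at most $k$ neurons. Then $G$ would be in $c$. Hence
$$Q(f)=\hat Q(f|Z)=\hat Q(c).$$
Two functions with the same $k$-core give the same $c$ on a common set $Z$. They therefore have the same answer. □

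### 2.5 Circuits with inhibition

*Proof of Theorem 2.* Assume (H) for circuits with weights of either sign.

First, Lemma 3 holds without monotonicity when $W$ consists of neurons of one type. The classes can now be flipped in any order, and only the circuit for $f_E$ needs to change. Use neurons $T_j=[|S\cap W|\ge j]$ for $1\le j\le m$, and $N_e$ for $e\in E$. Note that $N_e-T_{t+1}=[S\cap W=e]$. So, given $S\cap Z=y'$, the value of $f_E$ is an affine function of these neurons. One neuron for each $y'$ therefore computes $[S\cap Z=y']\wedge f_E$, and the motor neuron takes their disjunction. The size is again at most $3m+|E|$, and replacing $N_e$ by $T_{t+1}$ switches off $e$. The rest of the proof is unchanged.

Next, let $f,f'$ depend only on $Z$, and let $u_1,\dots,u_s$ be the neurons of one type in $Z$. Suppose that $f$ and $f'$ agree whenever these neurons are all spared or all silenced. We claim that $Q(f)=Q(f')$.

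Take a large set $W_0$ of new neurons of that type, and put $W_i=W_0\cup\{u_1,\dots,u_i\}$. Start with $f_0=f$. Choose $f_i$ symmetric in $W_i$ and equal to $f_{i-1}$ whenever $W_{i-1}$ is wholly spared or wholly silenced. This is possible because it prescribes $f_i$ only at the four distinct counts $0,1,|W_i|-1,|W_i|$. The extended Lemma 3 gives $Q(f_i)=Q(f_{i-1})$. Do the same for $f'$. The functions $f_s$ and $f'_s$ agree when $W_s$ is wholly spared or wholly silenced, so they have the same answer. This proves the claim.

Finally, suppose $f$ and $f'$ agree on all unions of types. Enlarge $Z$ to contain a neuron of every type. Let $h_i$ equal $f$ on the patterns that wholly spare or wholly silence each of the first $i$ types within $Z$, and let it equal $f'$ elsewhere. Then $h_0=f$ and $h_r=f'$. The claim gives $Q(h_{i-1})=Q(h_i)$ for every $i$. □

### 2.6 A population of fixed size

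In the setting of Theorem 3, an experiment evaluates $f$ at one pattern, and imaging reveals nothing more.

Let $\mu(S)=[|S|>n/2]$, and let $D(f)$ be the set of patterns where $f\ne\mu$. Call $x\in D(f)$ *extreme* if it is a minimal pattern with $f=1$ or a maximal pattern with $f=0$. Flipping $f$ at extreme patterns preserves monotonicity. The extreme patterns *generate* $f$ in the following sense:

- if $|S|\le n/2$, then $f(S)=1$ exactly when $S$ contains one of the first kind;
- if $|S|>n/2$, then $f(S)=0$ exactly when $S$ lies inside one of the second kind.

Any subfamily of them generates a monotone function in the same way. Write $x^*=x$ if $|x|\le n/2$, and let $x^*$ be the complement of $x$ otherwise. For $x\in D(f)$, the set $x^*$ is sufficient in the first case and vital in the second.

*Proof of Theorem 3(a).* We may assume $q\ge1$. The set of all neurons on which $f$ depends is self-supporting, so the $n$-core determines $f$. We may therefore also assume $n>300q$.

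*Claim.* If flipping an extreme pattern $x_0$ of $f$ changes the answer, then $x_0^*$ lies in a self-supporting set of at most $130q$ neurons.

Choose a monotone $h$ with $x_0\in D(h)\subseteq D(f)$, with $D(h)$ minimal subject to the flip of $x_0$ changing the answer. Let $h_0$ be $h$ after that flip. As in Step 2 of Lemma 5, each extreme pattern of $h$ is used with probability at least $1/3$ in a run on $h$ or in a run on $h_0$. So there are at most $6q$ of them. Let $Y$ be the union of their sets $x^*$, and put $s=\lceil|Y|/6\rceil$.

We first bound $|Y|$. Relabel all $n$ neurons by a random $\pi$, and perform both runs. The sets $x^*$ for which $\pi x$ is used cover at least $|Y|/3$ neurons in expectation. So they cover at least $s$ neurons with probability at least $1/5$. Each has at most $n/2$ elements, so in that event some of them have a union $U$ with $s\le|U|\le2n/3$.

There are at most $2^{6q}$ candidates for $U$. For each candidate, $\pi U$ is uniform among $\binom n{|U|}\ge(3/2)^s$ sets. On the other hand, for fixed coins, $\pi U$ is specified by the $2q$ outcomes and a subset of the $2q$ experiments. This leaves at most $2^{4q}$ possibilities. Hence $1/5\le2^{10q}(2/3)^s$, which gives $|Y|\le130q<n/2$.

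Let $W$ be the complement of $Y$, so that $m=|W|>170q$. Both $h$ and $h_0$ are symmetric in $W$. The arguments of Lemmas 3 and 4 apply to $W$ and to $W+u$. There are no circuits to construct here, so they need only $m\ge6q$ and $\binom m2>9q^2$.

Suppose $u\in Y$ is not pivotal in $h|Y$. Then it is not pivotal in the smaller table $h_0|Y$. Let $h'$ be generated by the extreme patterns of $h$ with $u\notin x^*$. It is symmetric in $W+u$ and has the same table as $h$ on $Y-u$. The argument of Lemma 4 gives $Q(h')=Q(h)$.

- If $u\in x_0^*$, it also gives $Q(h')=Q(h_0)$, a contradiction.
- If $u\notin x_0^*$, it shows that $h'$ with $x_0$ flipped has answer $Q(h_0)$. This contradicts the minimality of $D(h)$.

So $Y$ is self-supporting for $h$. Since $|Y|<n/2$ and $D(h)\subseteq D(f)$, it is also self-supporting for $f$. This proves the claim.

Now let $c$ be the function generated by the patterns corresponding to the $130q$-core of $f$. Pass from $f$ to $c$, each time flipping a differing pattern with smallest $|x^*|$. That pattern is extreme, and by the claim the answer does not change. So the $130q$-core determines $Q(f)$, and it can be read off from the $300q$-core. □

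*Proof of Theorem 3(b).* One of the two behaviors, say $f$, has $Q(f)\ne Q(\mu)$. Choose a monotone $h$ with $D(h)\subseteq D(f)$ minimal subject to $Q(h)\ne Q(\mu)$. Flipping any extreme pattern $x$ of $h$ changes the answer, so there are at most $3q$ of them. Each has $|x^*|\ge d$.

For a random relabeling $\pi$, any fixed pattern therefore lies in $\pi D(h)$ with probability at most $3q\,2^{-d}$. But $Q(\pi h)\ne Q(\mu)$ for every $\pi$. By Lemma 1, the run on $\mu$ uses a pattern in $\pi D(h)$ with probability at least $1/3$. Hence $3q^22^{-d}\ge1/3$. □

## 3 Cores and a $\Theta(\log n)$ algorithm to determine them

Silencing no neurons, and then the whole population, decides whether a monotone $f$ is constant and, if so, gives its value. This proves case 1 of Theorem 1. The next two lemmas prove case 2.

**Lemma 6.** *For fixed $k$, the $k$-core of any monotone lesion function on $n$ neurons can be determined with $O(\log n)$ silencing experiments. This can be done by repeated binary search, or deterministically in two non-adaptive rounds.*

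*Proof.* We may assume that $k\ge1$ and that $f$ is non-constant. Call $u$ *$k$-pivotal* if $A\cap B=\{u\}$ for a sufficient $A$ and a vital $B$ with $|A\cup B|\le k$. It is enough to find a set of bounded size that contains all $k$-pivotal neurons. Testing each of its subsets of size at most $k$ for sufficiency and vitality then gives the $k$-core.

*Binary search.* Order the neurons at random. There is a unique neuron at which the prefix becomes sufficient, and the binary search of (1) finds it in $\lceil\log_2n\rceil$ experiments. That neuron is $u$ whenever $A-u$ precedes $u$ and $B-u$ follows it. This has probability
$$\frac{(|A|-1)!\,(|B|-1)!}{|A\cup B|!}\ \ge\ \frac1L,\qquad L=k2^{k-1}.$$
So there are at most $L$ neurons that are $k$-pivotal. With probability at least $2/3$, $\lceil L\ln(3L)\rceil$ independent searches find them all.

*Two rounds.* A random map from the neurons to $32L^2$ buckets is injective on a given set of at most $2L$ neurons with probability at least $15/16$. By Hoeffding's inequality and a union bound, there is a family of $O(L\log n)$ maps such that, on each such set, more than $3/4$ of the maps are injective.

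For each map, test every union of buckets. This gives a monotone function of the buckets, which has at most $L$ buckets that are $k$-pivotal. Flag the neurons in those buckets. A $k$-pivotal neuron is flagged whenever the map is injective on $A\cup B$, and hence by more than $3/4$ of the maps.

Fewer than $2L$ neurons are flagged this often. Otherwise, a map would flag on average more than $3L/2$ out of some $2L$ of them. Injectivity bounds that average by $\frac34L+\frac14(2L)=5L/4$. The frequently flagged neurons are therefore the required set. □

**Lemma 7.** *If $Q$ is non-trivial and is determined by some $k$-core, then $R^{\rm img}(n)=\Omega(\log n)$.*

*Proof.* By Lemma 6, (H) holds. Take two non-constant functions with different answers, and their tables on a common set $Z$ containing all neurons on which they depend. Delete generators until both tables are empty. At some step we find a table $p$ and a non-empty generator $G$ with $\hat Q(p)\ne\hat Q(p-G)$.

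Take the standard circuit of $p$ of size $n$, with population $V=Z\cup W$. It has a constant number $b$ of downstream neurons. Modify the neuron of $G$ as in Section 2.2, but with $V$ in place of $Z$. This changes it on a single pattern $x$, which is either $G$ or $V\setminus G$. The new lesion function is monotone, is symmetric in $W$, and has table $p-G$ on $Z$. For large $n$, Lemma 3 shows that the answer has changed.

After a random relabeling $\pi$ of $V$, a protocol with $q$ experiments must therefore use $\pi x$ with probability at least $1/3$. The pattern $\pi x$ is uniform among at least $|V|$ patterns. For fixed coins, each experiment has at most $2^b$ outcomes, so at most $q2^{bq}$ patterns can ever be used. Hence $q2^{bq}\ge(n-b)/3$. □

This completes the proof of Theorem 1.

The words "infinitely many" in case 3 cannot be replaced by "all large". Let $J$ be an infinite, very sparse set of integers. Ask whether $f$ is the conjunction of $j$ neurons for some $j\in J$. No fixed core determines the answer. Now let $j$ be the largest member of $J$ not exceeding $n$. Repeated binary search (9) either finds a minimal sufficient set of at most $j$ neurons or shows that a larger one exists. Testing whether each member is vital then answers the question, in $O(j\log n)$ experiments overall. For sparse enough $J$, this is $O(\log^2n)$ infinitely often.

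## 4 Conclusion

For exact, label-independent questions about lesions, the worst-case sub-linear regime is small and can be described explicitly. With unrestricted inhibition, it contains only what whole-cell-type experiments reveal. For monotone circuits observed through behavior, it contains exactly what bounded self-supporting sets reveal, and binary search finds those sets.

One quantitative problem remains open. For excitatory threshold circuits with every spike imaged, we have identified the logarithmic questions, but the gap we prove above them extends only to $\sqrt n$. Step 3 of Lemma 5 is the only place where the argument needs each experiment to return a single bit. We do not know whether imaging permits questions of intermediate cost.

The results also show what a broader sub-linear theory must use. It must accept approximate or non-unique answers, ask about something other than lesion effects, or assume more about the circuit.
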